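# Smooth imputation of discrete covariates for Cox regression: exact constructions and sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract**
The classical theory of imputation estimators requires the imputed score, with the random numbers held fixed, to be stochastically equicontinuous in the parameter of the imputation model. Eriksson, Martinussen and Nielsen (2020) found that this fails in Cox regression when a binary covariate is simulated in the usual way, and left open whether any other way can succeed. We answer this question. For bounded covariates that follow a regular parametric model and are missing at random in any pattern, we construct a scheme whose imputations have exactly the correct joint distribution and whose score is equicontinuous. For one incomplete binary covariate with a nonzero effect, we also find the limits of what can be achieved. If the $n$ subjects use independent random numbers, the least possible expected oscillation on a ball of radius $\delta$ has order $\{\log(n\delta^2)\}^{3/4}$, for all $\delta$ between a multiple of $n^{-1/2}$ and a small constant. If they may share random numbers, one scheme serves every estimating function with modulus of continuity $o[\{\log(1/u)\}^{-3/4}]$, and no scheme does so when $o$ is replaced by $O$.

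**Keywords** Common random numbers · Empirical process · Multiple imputation · Stochastic equicontinuity · Survival

## 1 Introduction

Under the Cox model (Cox 1972), a subject with covariates $X=x$ fails at the rate
$$
\alpha(t)\exp(\beta^\top x),\tag{1}
$$
where $\alpha$ is unspecified. Missing components of $X$ may be drawn from their conditional distribution given the observed data (Bartlett et al. 2015). This distribution depends on a parameter $\phi$, which consists of $\beta$, the cumulative baseline hazard $A$ and the parameter of a covariate model. Once the random numbers are fixed, the completed data set is a function of $\phi$. The model dictates its distribution at each $\phi$, but the joint distribution at different values of $\phi$ can be chosen. We call such a choice a simulation scheme.

The scheme matters whenever $\phi$ is varied with the seed fixed, as in simulated estimating equations (McFadden 1989), simulated EM algorithms (Nielsen 2000) and sensitivity analyses. It also underlies the general theory of imputation estimators (Wang and Robins 1998; Robins and Wang 2000), which needs the imputed score to be stochastically equicontinuous in $\phi$. For discrete variables, the available arguments use a finite-dimensional parameter (Pakes and Pollard 1989) or a function class of sufficiently small entropy (Chen et al. 2003). The class of all cumulative hazards is too large for them.

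Eriksson et al. (2020) obtained the limit distribution of the multiple-imputation Cox estimator by a conditioning argument, in which $\phi$ is chosen before the imputations are drawn. In their Appendix A.7 they argue that equicontinuity fails when a binary covariate is generated by inversion. They leave open whether another scheme could restore it, and consider this unlikely. Later theory has treated other questions, such as a diverging number of covariates (Zhang and Li 2026). We know of no earlier answer to this one.

In this paper we show that such schemes exist. For bounded covariates with a regular parametric model, Theorem 1 obtains one from about $(\log n)^3$ runs of an ordinary sampler. Its imputations are exactly independent across subjects at each $\phi$, although the subjects share random numbers. For one incomplete binary covariate with a nonzero effect, we prove two sharp results. Theorem 2 shows that, for a fixed number of imputations, sharing is necessary, and gives the order of the least possible oscillation without it. Theorem 3 treats an imputer who does not know the analysis, and finds exactly how much continuity of the estimating function is needed. Corollary 1 gives the consequence for the Cox estimator.

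Several ingredients come from elsewhere. The failure of the Donsker property for monotone sets in the plane is treated by Dudley (1984). The exponent $3/4$ for independent uniform points is due to Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Our lower bounds carry it over to arbitrary couplings. Our first construction combines the idea of ranked set sampling (McIntyre 1952) with transport ranks (Chernozhukov et al. 2017), and is an explicit counterpart of the simultaneous Skorohod representation of Blackwell and Dubins (1983). The second combines quantile coupling (Komlós et al. 1975) with Pareto sampling (Rosén 1997), whose correction to conditional Poisson sampling was studied by Bondesson et al. (2006). Balanced imputation (Chauvet et al. 2011) also coordinates subjects, but it changes the joint distribution of their imputations.

## 2 Simulation schemes for Cox regression

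Let $T\in[0,\tau]$ be the follow-up time and $\Delta$ the event indicator. The observation $W$ consists of $T$, $\Delta$, the missingness pattern and the observed part of $X$. We have independent copies $W_1,\dots,W_n$. The covariate density is $p_X(x,\theta)$. Write $\eta=(\beta,\theta)$ and $\phi=(\eta,A)$, with true value $\phi_0$.

In the parameter set $\Phi$, the vector $\eta$ ranges over a compact set and $A$ ranges over all nondecreasing functions from $[0,\tau]$ to $[0,\bar A]$. We use the distances
$$
\|\phi-\phi'\|=|\eta-\eta'|\vee\sup_t|A(t)-A'(t)|,\qquad \rho(\phi,\phi')^2=|\eta-\eta'|^2+E\{A(T)-A'(T)\}^2 .
$$
The imputation density is proportional to
$$
\exp\{\Delta\beta^\top x-A(T)e^{\beta^\top x}\}\,p_X(x,\theta)\tag{2}
$$
on the set of $x$ that agree with $W$.

A *scheme* maps the observed data, a random seed and $\phi$ to imputations $X_1(\phi),\dots,X_n(\phi)$. We require that, for each $n$ and each fixed $\phi$, these are conditionally independent given the data, with the densities (2). A scheme is *subjectwise* if the seed consists of $n$ conditionally independent parts and $X_i(\phi)$ uses only the $i$th part. It may still use all the observed data and the whole of $\phi$.

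One subjectwise scheme is *rejection sampling*. Each subject has a sequence of uniform variables and a sequence of proposals, drawn from $p_X(\cdot,\theta^*)$ given the observed covariates, for a fixed $\theta^*$. A proposal is accepted with probability equal to a fixed constant times the ratio of (2) to $p_X(x,\theta^*)$.

For a bounded function $f$, the imputation noise is
$$
\nu_n(\phi,f)=n^{-1/2}\sum_{i=1}^n\big(f\{W_i,X_i(\phi)\}-E[f\{W_i,X_i(\phi)\}\mid W_i]\big).
$$
The main example is the full-data efficient score
$$
S(W,x)=\Delta\{x-e(T)\}-e^{\beta_0^\top x}\int_0^T\{x-e(t)\}\,dA_0(t),
$$
where $e(t)=s_1(t)/s_0(t)$ and $s_k(t)=E\{I(T\ge t)X^{\otimes k}e^{\beta_0^\top X}\}$. Its full-data variance is $I^F$.

We call $\nu_n(\cdot,f)$ *equicontinuous* if, for every $\delta_n\to0$,
$$
\sup_{\rho(\phi,\phi_0)\le\delta_n}|\nu_n(\phi,f)-\nu_n(\phi_0,f)|=o_P(1).
$$
The conditional means of $f$ are Lipschitz functions of $\{\eta,A(T)\}$ and form a Donsker class. Hence this is equivalent to equicontinuity of the process centered at its unconditional mean, which is the process considered by Eriksson et al. (2020). All our negative results hold even for balls in the stronger distance $\|\cdot\|$.

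## 3 Imputation by selection

Let $f$ take values in $\mathbb R^q$, and let $\hat f$ be an approximation to $f$ computed from the observed data. The seed contains the random numbers for $M$ independent runs of a subjectwise scheme, vectors $G_1,\dots,G_M\sim N(0,I_q)$, and an index $J$ uniform on $\{1,\dots,M\}$. All of these are independent. Given $\phi$, the *selection scheme* has three steps.

1. Generate the $M$ candidate data sets $\{X_{il}(\phi)\}_{i\le n}$, and compute $y_l=n^{-1/2}\sum_i\hat f\{W_i,X_{il}(\phi)\}$.
2. Find the first permutation $\pi$ that maximizes $\sum_lG_l^\top y_{\pi(l)}$.
3. Return candidate number $\pi(J)$.

The index $\pi(J)$ is uniform and independent of the candidates. Thus the returned data set has exactly the required distribution. Put $G=G_J$ and
$$
\Sigma_n(\phi)=n^{-1}\sum_i\operatorname{var}[f\{W_i,X_i(\phi)\}\mid W_i],\qquad \Sigma(\phi)=E\Sigma_n(\phi).
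$$

**Theorem 1** *Let $f$ be bounded.*

*(a) Suppose that Assumption 1 in the appendix holds and that $\sup|\hat f-f|=O_P(n^{-c})$ for some $c>0$. With $M=\lceil(\log n)^3\rceil$ candidates from rejection sampling,*
$$
\sup_{\phi\in\Phi}|\nu_n(\phi,f)-\Sigma(\phi)^{1/2}G|=o_P(1),\tag{3}
$$
*and $\nu_n(\cdot,f)$ is equicontinuous. Under Assumptions 1–3, a suitable $\hat f$ exists for the efficient score $f=S$.*

*(b) Suppose instead that each subject has a bounded number of possible imputations, and let $\phi$ range over all arrays of imputation probabilities. With $\hat f=f$ and $M=n^2$ candidates generated by inverting distribution functions, (3) holds with $\Sigma_n$ in place of $\Sigma$, uniformly over all such arrays.*

***Remark 1*** Part (b) places no restriction on the complexity of the imputation model. A user may inspect the imputations under any number of models and then pick one, $\tilde\phi$. If the eigenvalues of $\Sigma_n(\tilde\phi)$ stay away from zero, the standardized noise $\Sigma_n(\tilde\phi)^{-1/2}\nu_n(\tilde\phi,f)$ is still asymptotically standard normal. With ordinary inversion, the same freedom can produce noise of order $n^{1/2}$.

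## 4 Subjectwise imputation

In this section and the next we consider the *binary model* of Assumption 4. Here $X=(V,Z)$, where $Z\in[0,1]^d$ is always observed and $V\in\{0,1\}$ is missing when $R=1$. With $F$ the logistic distribution function, the imputation probability is $p_i(\phi)=F\{a_i(\phi)\}$, where
$$
a_i(\phi)=a^0(Z_i,\theta)+\Delta_i\beta_1-A(T_i)e^{\beta_2^\top Z_i}(e^{\beta_1}-1)\tag{4}
$$
and $a^0$ is the log odds of $V=1$ given $Z$. *Inversion* sets $V_i(\phi)=I\{L_i\le a_i(\phi)\}$, with independent logistic variables $L_i$.

Let $h(T,\Delta,Z)$ be the value of $f$ at $V=1$ minus its value at $V=0$, for a subject with $R=1$. Then
$$
\nu_n(\phi,f)=n^{-1/2}\sum_iR_ih_i\{V_i(\phi)-p_i(\phi)\},\qquad h_i=h(T_i,\Delta_i,Z_i).
$$
Let $\bar\nu_n(\phi)$ be the average of $\nu_n(\phi,S)$ over $m$ independent runs of a scheme, and define
$$
\Omega_n(\delta)=\sup_{\|\phi-\phi_0\|\le\delta}|\bar\nu_n(\phi)-\bar\nu_n(\phi_0)|,\qquad \ell(x)=\{\log(2+x)\}^{3/4}.
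$$

**Theorem 2** *Under Assumptions 1, 2 and 4, there are positive constants $c,C,C_0,\delta_0$ with the following property. For all large $n$, all $m\le n^{1/2}$ and all $C_0(nm)^{-1/2}\le\delta\le\delta_0$,*
$$
E\Omega_n(\delta)\ge c\,m^{-1/2}\ell(nm\delta^2)\quad\text{for every subjectwise scheme},
$$
$$
E\Omega_n(\delta)\le C\,m^{-1/2}\ell(nm\delta^2)\quad\text{for inversion}.
$$
*For $m=m_n\le n^{1/2}$, some subjectwise scheme makes $\bar\nu_n$ equicontinuous if and only if $m_n/(\log n)^{3/2}\to\infty$.*

***Remark 2*** The doubt expressed by Eriksson et al. (2020) is therefore justified for all subjectwise schemes, and inversion is optimal among them up to a constant. For fixed $m$, the oscillation persists even on balls with radius of order $n^{-1/2}$.

## 5 Imputation for an unspecified analysis

The selection scheme uses the estimating function, which an imputer may not know. We now give a scheme for the binary model that does not use it.

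Divide $[0,\tau]\times[0,1]^d$ into $\lfloor(n^{1/10}/2)^{1/(d+1)}\rfloor\vee1$ equal parts along each axis. A *cell* consists of the subjects with $R=1$ that share a box and a value of $\Delta$. In cells with fewer than $n^{4/5}$ subjects, use inversion. Every other cell has its own standard normal variable $G$, uniform variable $U$ and logistic variables $L_i$. In such a cell the *cell scheme* proceeds as follows.

1. Let $K$ be the quantile of the distribution of $\sum_iV_i(\phi)$ at level $\Psi(G)$, where $\Psi$ is the standard normal distribution function.
2. Let $\mathcal S$ contain the $K$ subjects with the smallest values of $L_i-a_i(\phi)$, breaking ties by index.
3. Let $Q_K$ be the distribution of $\mathcal S$ given $K$, and let $P_K(\mathcal S)\propto\exp\{\sum_{i\in\mathcal S}a_i(\phi)\}$ on sets of size $K$. If $U>P_K(\mathcal S)/Q_K(\mathcal S)$, replace $\mathcal S$ by a draw from the distribution proportional to $(P_K-Q_K)_+$.
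4. Set $V_i(\phi)=I(i\in\mathcal S)$.

Step 3 is the maximal coupling of $Q_K$ and $P_K$, so its output has distribution $P_K$. This is the distribution of independent Bernoulli variables given their sum. Hence the scheme is exact. The ratio in step 3 is given explicitly in (13).

Let $\omega_h(u)$ be the largest change in $h$ when $(T,Z)$ moves a distance of at most $u$ and $\Delta$ is fixed.

**Theorem 3** *Suppose that Assumptions 1, 2 and 4 hold.*

*(a) Under the cell scheme, for every bounded $f$ there is an equicontinuous process $\mathbb G_n(\cdot,f)$, Gaussian given the data, such that*
$$
\sup_{\phi\in\Phi}|\nu_n(\phi,f)-\mathbb G_n(\phi,f)|=O_P\Big[\big\{\omega_h(n^{-1/(10d+10)})+n^{-1/20}\big\}(\log n)^{3/4}\Big].
$$
*In particular, $\nu_n(\cdot,f)$ is equicontinuous whenever $\omega_h(u)=o[\{\log(1/u)\}^{-3/4}]$ as $u\to0$.*

*(b) For every scheme, subjectwise or not, there is a bounded $f$ with $\omega_h(u)=O[\{\log(1/u)\}^{-3/4}]$ for which $\nu_n(\cdot,f)$ is not equicontinuous.*

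***Remark 3*** For the efficient score, the term $\Delta e(T)$ cancels from $h$. Thus $h$ is Lipschitz and the error in (a) is polynomially small. We have not optimized the cell sizes or studied finite-sample performance.

## 6 Example: the multiple-imputation estimator

Let $\hat\beta(\phi)$ be the average of the partial likelihood estimators from $m$ independent runs $\{X_{ij}(\phi)\}_{i\le n}$, $j=1,\dots,m$, with $m$ fixed. Put $\mu(\phi)=ES\{W,X(\phi)\}$, and define the remainder $\mathcal R_n$ by
$$
n^{1/2}\{\hat\beta(\phi)-\beta_0\}=(I^F)^{-1}\Big[\frac1{mn^{1/2}}\sum_{i,j}S\{W_i,X_{ij}(\phi_0)\}+n^{1/2}\mu(\phi)\Big]+\mathcal R_n(\phi).
$$
When $\mu$ is linearized and $\mathcal R_n$ is negligible, this is the expansion of Wang and Robins (1998). The $n$ subjects contribute independent terms to the sum under every scheme.

**Corollary 1** *Under Assumptions 1–3, let $\tilde\phi\in\Phi$ be any function of the data and the seeds with $\|\tilde\phi-\phi_0\|=O_P(n^{-1/3})$. Then $\mathcal R_n(\tilde\phi)=o_P(1)$ under the selection scheme of Theorem 1(a) for $f=S$.*

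*If Assumption 4 also holds, the same is true under the cell scheme, but not under inversion or rejection sampling. For each of the latter two there is a $\tilde\phi$ within $C_0n^{-1/2}$ of $\phi_0$ for which $\mathcal R_n(\tilde\phi)$ is not $o_P(1)$. There is also one within $n^{-1/3}$ of $\phi_0$ for which $|\mathcal R_n(\tilde\phi)|\ge c(\log n)^{3/4}$ with probability tending to one.*

If $\tilde\phi$ is computed from the observed data alone, all schemes give the estimator the same distribution. The corollary therefore does not conflict with the limit theorem of Eriksson et al. (2020). It shows which of these schemes keep the expansion valid when $\tilde\phi$ also depends on the imputations.

# A Appendix

## A.1 Assumptions

**Assumption 1** The covariates are bounded and $\phi_0\in\Phi$. The densities $p_X(\cdot,\theta)$ have a common bounded support, on which $\log p_X(x,\theta)$ is Lipschitz in $\theta$, uniformly in $x$. The function $A_0$ is continuously differentiable and strictly increasing, with $A_0(0)=0$.

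**Assumption 2** Model (1) and the covariate model hold, and covariates are missing at random. Given the always observed covariates, censoring is independent of the event time and the other covariates. Further, $pr(T=\tau)>0$ and $I^F$ is invertible.

**Assumption 3** There is an estimator $\hat\phi^I\in\Phi$, computed from the observed data, with $\|\hat\phi^I-\phi_0\|=O_P(n^{-1/2})$.

**Assumption 4** The covariates are $X=(V,Z)$ as in Sect. 4. The function $a^0$ is bounded, the true coefficient of $V$ is nonzero, and $pr(R=1\mid T,\Delta,Z)$ is bounded away from zero.

## A.2 Lemmas

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $m$, $\delta$, the data or the scheme. Bounds on the imputation noise are derived conditionally on the data, with outer expectations where needed. A *unit* is a subject with its own independent seed, so one subject may give several units. For $N$ units, $\rho_N$ is $\rho$ with the expectation replaced by the average over the units.

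Let $\varepsilon_i$ be independent random signs. For $\mathcal T\subset\mathbb R^N$, put $b(\mathcal T)=E\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i$. Define $g(\mathcal T)$ in the same way with standard normal multipliers. Write $b^*$ and $g^*$ for the versions with absolute values.

We use the symmetrization, contraction, Sudakov–Fernique and Dudley inequalities (Ledoux and Talagrand 1991), and the classical exponential and bounded-differences inequalities. We also need the following results.

**(F1)** Call a subset of the unit square monotone if it is the region above or below the graph of a nondecreasing function. For $N\ge2$ independent uniform points $\xi_i$,
$$
cN^{1/2}\ell(N)\le E\sup_{D\text{ monotone}}\Big|\sum_i\varepsilon_iI(\xi_i\in D)\Big|\le CN^{1/2}\ell(N).
$$
By Hall's theorem, this is the up-right matching theorem (Shor 1986; Rhee and Talagrand 1988; Leighton and Shor 1989).

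**(F2)** Every bounded $\mathcal T$ is contained in a sum $\mathcal T_1+\mathcal T_2$ with $\sup_{t\in\mathcal T_1}\sum_i|t_i|\le Cb(\mathcal T)$ and $g(\mathcal T_2)\le Cb(\mathcal T)$ (Bednorz and Latała 2014).

**(F3)** Let $Y$ be the supremum of the absolute value of a sum of independent, centered, uniformly bounded processes. If the variance of the sum is at most $v$ at every index, then $pr\{Y>2EY+C(vx)^{1/2}+Cx\}\le e^{-x}$ (Klein and Rio 2005).

**(F4)** If $\psi:\mathbb R^q\to\mathbb R$ is 1-Lipschitz, then $E\sup_\phi\sum_l\varepsilon_l\psi\{y_l(\phi)\}\le2^{1/2}E\sup_\phi\sum_{l}\sum_{k\le q}\varepsilon_{lk}y_{lk}(\phi)$ (Maurer 2016).

**(F5)** Uniformly bounded monotone functions have $\epsilon$-bracketing entropy at most $C/\epsilon$ in $L_1$ and $L_2$ of any probability measure (van der Vaart and Wellner 1996, Theorem 2.7.5).

By (F5) and Dudley's inequality, vectors $u(\phi)$ with $|u(\phi)-u(\phi')|\le CN^{1/2}\rho_N(\phi,\phi')$ satisfy
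$$
(b^*\vee g^*)\{u(\phi)-u(\phi_0):\rho_N(\phi,\phi_0)\le\delta\}\le C(N\delta)^{1/2}.\tag{5}
$$

Fix smooth, compactly supported functions $\psi_j$ with $|\psi_j|\le1$ that determine weak convergence of probability measures on $\mathbb R^q$. Put $d_w(P,Q)=\sum_j2^{-j}|P\psi_j-Q\psi_j|$.

**Lemma 1** *For all $\epsilon,B>0$ there is $\epsilon'>0$ such that the following holds. Let the pairs $(z_l,y_l)$ be matched so as to maximize $\sum_lz_l^\top y_l$. Suppose that the empirical distributions of the $z_l$ and the $y_l$ are within $d_w$-distance $\epsilon'$ of $N(0,I_q)$ and $N(0,\Sigma)$, where $\|\Sigma\|\le B$. Then $|y_l-\Sigma^{1/2}z_l|\le\epsilon$ for every $l$ with $|z_l|\le B$.*

***Proof*** Otherwise there is a sequence of counterexamples with $\epsilon'\to0$. Let $(z^n,y^n)$ be the offending pairs. Along a subsequence, the covariance matrices converge to some $\Sigma$, and
$$
z^n\to z,\qquad r_n=|y^n-\Sigma^{1/2}z|\to r\in[\epsilon,\infty],\qquad (y^n-\Sigma^{1/2}z)/r_n\to u .
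$$
The empirical distributions of the pairs are tight and have cyclically monotone supports, so every weak limit has such a support. When one marginal is absolutely continuous, there is only one coupling with this property (McCann 1995). The limit is therefore the distribution of $(G,\Sigma^{1/2}G)$.

Thus, for each $t>0$, there are matched pairs $(\tilde z^n,\tilde y^n)\to\{z+tu,\Sigma^{1/2}(z+tu)\}$. Optimality gives $(y^n-\tilde y^n)^\top(z^n-\tilde z^n)\ge0$. Dividing by $r_n$ and taking limits yields $-t+t^2u^\top\Sigma^{1/2}u/r\ge0$. This is false for small $t$. □

**Lemma 2** *Let $N\ge2$ units be imputed by rejection sampling, or by inversion in the binary model. If $|f_i|\le1$, then*
$$
E\sup_{\phi\in\Phi}\Big|\sum_i\big[f_i\{X_i(\phi)\}-Ef_i\{X_i(\phi)\}\big]\Big|\le CN^{1/2}\log N .
$$

***Proof*** By (F5), for each $j\ge0$ we can partition $\Phi$ into at most $\exp(C2^j)$ sets. On each of them, $\eta$ varies by at most $2^{-j}$, and $A$ lies in a bracket $[A^-,A^+]$ of average width at most $2^{-j}$ over the units.

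The acceptance probabilities are bounded below and are Lipschitz in $\{\eta,A(T_i)\}$. Summing over the proposals shows that $X_i(\cdot)$ is nonconstant on such a set with probability at most $C\{2^{-j}+A^+(T_i)-A^-(T_i)\}$. The same bound is immediate for inversion. The expected number of nonconstant units is therefore at most $CN2^{-j}$.

Chain through representatives of these sets, up to the first level with $2^j\ge N^{1/2}$. At level $j$ there are at most $\exp(C2^j)$ increments, each with variance at most $CN2^{-j}$. By Bernstein's inequality, their expected maximum is at most $C(N^{1/2}+2^j)\le CN^{1/2}$. At the last level, the error within a set is at most twice the number of nonconstant units plus twice its mean. The expected maximum of this is again at most $CN^{1/2}$. There are $O(\log N)$ levels. □

In the binary model, define
$$
\zeta_i(\phi,s)=I\{L_i\le a_i(\phi)+s\}-F\{a_i(\phi)+s\}.
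$$

**Lemma 3** *(a) For $N$ units, weights $|u_i|\le1$ and $0<\delta\le\operatorname{diam}\Phi$,*
$$
E\sup_{\|\phi-\phi_0\|\le\delta}\Big|\sum_iu_i\zeta_i(\phi,0)\Big|\le CN^{1/2}\ell(N\delta^2).
$$

*(b) Let $N\le n$ units be divided into $B$ groups, with unit $i$ in group $j(i)$. Suppose that $(\sigma+N^{-1/2})B\log n\le1$. For any nonrandom $\mathcal U\subset[-1,1]^N$,*
$$
E\sup_{u\in\mathcal U,\ \phi\in\Phi,\ s\in[-\sigma,\sigma]^B}\Big|\sum_iu_i\zeta_i(\phi,s_{j(i)})\Big|\le C\{N^{1/2}\ell(n)+b^*(\mathcal U)\}.
$$

***Proof*** We first show that, for fixed $\eta$, fixed weights and arbitrary fixed shifts $s_i$,
$$
E\sup_{A:\ \sup|A-A_0|\le\delta}\Big|\sum_iu_i\zeta_i\{(\eta,A),s_i\}\Big|\le CN^{1/2}\ell(N\delta^2).\tag{6}
$$
By symmetrization and contraction, it suffices to bound the mean of $b^*$ for the unweighted indicators. If $\beta_1=0$, these do not depend on $A$. Otherwise, by (4), they all have the form $I\{A(T_i)\le\xi_i\}$ or all have the form $I\{A(T_i)\ge\xi_i\}$. The $\xi_i$ are independent and have uniformly bounded densities.

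Divide $[0,\tau]$ into $r=\lceil A_0(\tau)/\delta\rceil$ intervals, on each of which $A_0$ increases by at most $\delta$. Consider one containing $N'$ units. On it, all the functions $A$ take values in a fixed interval $\mathcal J$ of length $3\delta$. Units with $\xi_i\notin\mathcal J$ have constant indicators. Over all $r$ intervals together, such units contribute at most $N^{1/2}$.

For the other terms, order the $N'$ units by $T_i$ and assign them consecutive columns of width $1/N'$ in $[0,1]\times\mathcal J$. Replace $(\varepsilon_i,\xi_i)$ by a Poisson(1) number of independent copies. Keep those with height in $\mathcal J$, and give them uniform horizontal positions in the column. Conditioning on the first copies, Jensen's inequality bounds the original expectation by $(1-e^{-1})^{-1}$ times the new one.

The resulting Poisson process has intensity at most $CN'$, and the indicators pick out monotone sets. Adding independently signed points can only increase $b^*$, so we may make the intensity constant. The function $x^{1/2}\ell(x)$ is within a constant factor of a concave function. Thus (F1) gives the bound $C(N'\delta)^{1/2}\ell(N'\delta)$. Summing over the $r$ intervals and using concavity again proves (6).

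To let $\eta$ vary, use a net of mesh $N^{-1/2}$. If $\phi'$ is obtained by moving $\eta$ to the net and $\epsilon=CN^{-1/2}$, then
$$
\Big|\sum_iu_i\{\zeta_i(\phi,s_i)-\zeta_i(\phi',s_i)\}\Big|\le\sum_i\{\zeta_i(\phi',s_i+\epsilon)-\zeta_i(\phi',s_i-\epsilon)\}+CN^{1/2}.\tag{7}
$$
We are left with maxima over the net of suprema of the type (6). By bounded differences, each supremum is sub-Gaussian about its mean with variance factor $CN$. The net has log cardinality at most $C\log(2+N\delta^2)$. Taking the maximum therefore adds at most $C\{N\log(2+N\delta^2)\}^{1/2}$, which proves (a).

For (b), first fix $u$. Use a net of mesh $N^{-1/2}$ for $(\eta,s)$, with log cardinality at most $CB\log n$, and apply the sandwich (7) to both coordinates. Split each resulting sum into its value at zero shift and a difference. Part (a) covers the first term.

By (6), the supremum of the difference over $A$ has mean at most $CN^{1/2}\ell(n)$. At each $A$ the difference has variance at most $CN(\sigma+N^{-1/2})$. By (F3), the expected maximum over the net is at most
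$$
C\big[N^{1/2}\ell(n)+\{N(\sigma+N^{-1/2})B\log n\}^{1/2}+B\log n\big]\le CN^{1/2}\ell(n).
$$

For general $\mathcal U$, symmetrize and write $4u\zeta=(u+\zeta)^2-(u-\zeta)^2$. Contraction bounds the expectation by $C\{b^*(\mathcal U)+E\sup|\sum_i\varepsilon_i\zeta_i|\}$. Given the signs, the last term is the case of fixed weights. □

A *staircase* is a nondecreasing map from $\{1,\dots,k\}$ to $\{0,\dots,k\}$. We identify it with the squares below it in a $k\times k$ grid. Let $\mathcal C$ be the set of $r$-tuples $\gamma=(\gamma^1,\dots,\gamma^r)$ of staircases. Put
$$
H=rk,\qquad D(\gamma,\tilde\gamma)=H^{-2}\sum_{l\le r}\sum_{j\le k}|\gamma^l(j)-\tilde\gamma^l(j)| ,
$$
and note that $|\mathcal C|\le4^H$.

**Lemma 4** *Suppose that $\mathcal T=\{t(\gamma):\gamma\in\mathcal C\}\subset[-1,1]^N$ satisfies*
$$
|t(\gamma)-t(\tilde\gamma)|^2\ge c_1ND(\gamma,\tilde\gamma)-\Lambda
$$
*for all $\gamma,\tilde\gamma$, where $\Lambda\ge H$. Then $b(\mathcal T)\ge cN^{1/2}\ell(k)-C(\Lambda H)^{1/2}$, where $c$ depends only on $c_1$.*

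***Proof*** Put independent standard normal variables in the squares of the grid. Let $kg_k$ be the expected maximum of their sum over a staircase. We first show that
$$
g_k\ge c\,\ell(k).\tag{8}
$$
Take $k^2$ independent uniform points in the grid. By Chernoff's inequality and a union bound, the following holds with probability at least $1-e^{-k}$. For every two staircases, the number of points in their symmetric difference is at most $Ck$ plus twice the number of squares in it.

A monotone set, or its complement, lies between two staircases that differ by at most $3k$ squares. On the above event, restricting the supremum in (F1) to staircases thus costs at most $Ck$ in expectation over the signs. Replacing signs by normal multipliers costs a constant factor. Compare the resulting process with $2^{1/2}$ times the Gaussian sum over the squares, plus an independent $N(0,Ck)$ variable for each staircase. The Sudakov–Fernique inequality and (F1) give $ck\ell(k)\le Ckg_k+Ck$. The empty and full staircases show that also $g_k\ge(2\pi)^{-1/2}$. Together these prove (8).

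With $r$ independent grids, $H^{-1}$ times the Gaussian sum over $\gamma$ has increment variance $D$ and expected maximum $g_k$. Multiply this process by $(c_1N)^{1/2}$. Compare it with the canonical Gaussian process on $\mathcal T$ plus an independent $N(0,\Lambda)$ variable for each $\gamma$. This gives
$$
g(\mathcal T)\ge(c_1N)^{1/2}g_k-C(\Lambda H)^{1/2}.\tag{9}
$$

Finally, decompose each $t\in\mathcal T$ as $t^{(1)}+t^{(2)}$ by (F2), and let $\bar t$ be $t^{(2)}$ with its coordinates clipped to $[-1,1]$. Clipping does not increase $g$. Also $|t_i-\bar t_i|\le\min(2,|t_i^{(1)}|)$, so $|t-\bar t|^2\le Cb(\mathcal T)$. Hence
$$
g(\mathcal T)\le Cb(\mathcal T)+C\{b(\mathcal T)H\}^{1/2}\le C\{b(\mathcal T)+H\}.
$$
Combine this with (8) and (9). □

## A.3 Proof of Theorem 1

Consider (a). We may work on the event that $\sup|\hat f-f|\le1$. Let $\nu^l(\phi)$ be the noise of candidate $l$ for the function $\hat f$, and let $\hat\Sigma_n(\phi)$ be its conditional variance. The vectors $y_l$ and $\nu^l(\phi)$ differ by a common translation, so they have the same optimal permutations.

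Let $\psi$ be one of the functions defining $d_w$. Apply symmetrization and (F4), and then Lemma 2 to the $nM$ units, absorbing the signs into the $f_i$. This gives
$$
E\sup_\phi\Big|M^{-1}\sum_l\psi\{\nu^l(\phi)\}-E\psi\{\nu^1(\phi)\}\Big|\le C_\psi M^{-1/2}\log(nM)\to0.\tag{10}
$$
The summands of $\nu^1(\phi)$ are independent and bounded by $Cn^{-1/2}$. Lindeberg's replacement argument therefore gives
$$
\sup_\phi|E\psi\{\nu^1(\phi)\}-E\psi\{\hat\Sigma_n(\phi)^{1/2}G\}|\le C_\psi n^{-1/2}.
$$
Thus the $d_w$-distance between the empirical distribution of the $\nu^l(\phi)$ and $N\{0,\hat\Sigma_n(\phi)\}$ is $o_P(1)$, uniformly in $\phi$. The empirical distribution of the $G_l$ converges to $N(0,I_q)$, and $G_J=O_P(1)$. Lemma 1 is deterministic and applies to all $\phi$ at once. It yields
$$
\sup_\phi|\nu_n(\phi,\hat f)-\hat\Sigma_n(\phi)^{1/2}G|=o_P(1).\tag{11}
$$

Summing the bound of Lemma 2 over the candidates gives $\sup_\phi|\nu_n(\phi,\hat f-f)|=O_P(n^{-c}M\log n)=o_P(1)$. Conditional variances are Lipschitz in $\{\eta,A(T)\}$. Hence $\Sigma$ is $\rho$-continuous and, by (F5), $\hat\Sigma_n\to\Sigma$ uniformly in probability. This proves (3) and equicontinuity.

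For $f=S$, replace $(\beta_0,A_0)$ by $(\hat\beta^I,\hat A^I)$. Estimate $s_k(t)$ by the average of the conditional means of $I(T_i\ge t)X_i^{\otimes k}\exp(\hat\beta^{I\top}X_i)$ under $\hat\phi^I$. The resulting estimator of $e(t)$ has uniform error $O_P(n^{-1/2})$. Since $e(t)$ has bounded variation and $\hat A^I$ is bounded and monotone, integration by parts gives $\sup|\hat f-S|=O_P(n^{-1/2})$.

For (b), only (10) changes. After using (F4), take the supremum separately for each subject. A subject's $M$ draws are determined by $M$ uniform variables and a bounded number of thresholds, so its signed sum has expected supremum at most $CM^{1/2}$. The bound in (10) becomes $C_\psi(n/M)^{1/2}\to0$, and (11) is the assertion. □

## A.4 Proof of Theorem 2

The upper bound is Lemma 3(a), applied to at most $nm$ units and divided by $mn^{1/2}$. With $\delta=\operatorname{diam}\Phi$, the same lemma gives $\sup_\phi|\bar\nu_n(\phi)|=o_P(1)$ when $m/(\log n)^{3/2}\to\infty$.

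For the lower bound, use the component of $S$ that corresponds to $V$. For $\Delta=1$, its function $h$ is at least $1-CA_0(T)$. Choose $t_1>0$ such that $h\ge1/2$ when $\Delta=1$ and $T<t_1$. Put $A_1=A_0(t_1)$.

We embed $\mathcal C$ in $\Phi$. Divide $[0,t_1)$ into $H=rk$ intervals with equal increments of $A_0$. On interval number $(l-1)k+j$, set
$$
A_\gamma=A_1\{(l-1)k+\gamma^l(j)\}/H,
$$
and let $A_\gamma=A_0$ on $[t_1,\tau]$. Then $\phi_\gamma=(\eta_0,A_\gamma)\in\Phi$ and $\|\phi_\gamma-\phi_0\|\le A_1/r$.

A subject has $R=\Delta=1$ and $T$ in a given interval with probability at least $c/H$. If $H\le n^{3/4}$, then with probability tending to one, uniformly in $H$, every interval contains at least $cn/H$ such subjects. Fix data with this property. Since $V$ has a nonzero coefficient, (4) gives
$$
\sum_{i:\ R_i=\Delta_i=1,\ T_i<t_1}|p_i(\phi_\gamma)-p_i(\phi_{\tilde\gamma})|\ge cnD(\gamma,\tilde\gamma).\tag{12}
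$$

Take $N=nm$, $r=\lceil A_1/\delta\rceil$ and $k=\lfloor c_0N^{1/2}/r\rfloor$, where $c_0\le1$ is chosen below. Then $H\le c_0N^{1/2}\le n^{3/4}$. Also $k\ge1$, provided that $\delta_0\le A_1$ and $C_0\ge2A_1/c_0$.

Consider the units belonging to the subjects in (12). The number with $V_i(\phi_\gamma)\ne V_i(\phi_{\tilde\gamma})$ is a sum of independent indicators, because the scheme is subjectwise. Its mean is at least $cND(\gamma,\tilde\gamma)$. Such a sum falls more than $x$ below half its mean with probability at most $e^{-x}$. Take $x=4H$ and a union bound over at most $16^H$ pairs. With probability at least $1/2$, the vectors
$$
t(\gamma)=\{R_ih_iV_i(\phi_\gamma)/\sup|h|\}_{i\le N}
$$
then satisfy the condition of Lemma 4 with $\Lambda=CH$. For small enough $c_0$, it follows that $Eb(\mathcal T)\ge cN^{1/2}\ell(k)$.

The functional $b$ is translation invariant, so we may subtract the vector at $\phi_0$. By (5), centering each $V_i$ at $p_i$ costs at most $C(N\delta)^{1/2}$. This is absorbed if $\delta_0$ is small. Since $\ell(k)\ge c\ell(N\delta^2)$, the lower symmetrization inequality shows that
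$$
Y_n=\max_{\gamma\in\mathcal C}|\bar\nu_n(\phi_\gamma)-\bar\nu_n(\phi_0)|
$$
has conditional mean at least $cm^{-1/2}\ell(nm\delta^2)$. This proves the lower bound.

By bounded differences, the conditional variance of $Y_n$ is at most $C/m$. For $\delta=n^{-1/3}$ we obtain $Y_n\ge cm^{-1/2}(\log n)^{3/4}$ with probability tending to one. Thus equicontinuity requires $m/(\log n)^{3/2}\to\infty$. For fixed $m$ and $\delta=C_0n^{-1/2}$, the Paley–Zygmund inequality also shows that $Y_n$ is not $o_P(1)$. □

## A.5 Proof of Theorem 3: The cell scheme

We may take $f$ real-valued. For large $n$ there are at most $n^{1/10}$ cells. The small cells contain at most $n^{9/10}$ subjects in total. By Lemma 3(a), they contribute $O_P\{n^{-1/20}\ell(n)\}$ to $\nu_n$, uniformly in $\phi$.

Index the large cells by $j$, with sizes $N_j\ge n^{4/5}$ and normal variables $G_j$. Write
$$
v_i=p_i(1-p_i),\qquad \mu_j=\sum_{i\in j}p_i,\qquad \varsigma_j^2=\sum_{i\in j}v_i,\qquad \bar h_j=\varsigma_j^{-2}\sum_{i\in j}h_iv_i .
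$$
These depend on $\phi$, and the $p_i$ are bounded away from zero and one. The bounds in the first three steps below hold for all large cells and all $\phi$ at once, with probability tending to one.

*The totals.* With probability at least $1-2n^{-1/10}$, all the $\Psi(G_j)$ lie in $[n^{-1/5},1-n^{-1/5}]$. The Berry–Esseen error for the total in cell $j$ is at most $CN_j^{-1/2}=o(n^{-1/5})$. The derivative of $\Psi^{-1}$ is at most $Cn^{1/5}$ in the relevant range. Hence
$$
K_j-\mu_j=\varsigma_jG_j+O(n^{1/5})=O\{(N_j\log n)^{1/2}\}.
$$
In particular, $cN_j\le K_j\le(1-c)N_j$.

*The thresholds.* Apply Lemma 3(b) to one cell, with $B=1$ and $\sigma=\sigma_j=N_j^{-1/2}\log n$. Let $\mathcal U$ contain the constant vector $1$ and all vectors $[1-F\{a_i(\phi)+s'\}]_i$ with $\phi\in\Phi$ and $s'\in\mathbb R$. These weights are Lipschitz in $a_i$ and $F(s')$. Thus (5), with one more bounded Euclidean parameter, gives $b^*(\mathcal U)\le CN_j^{1/2}$. By bounded differences and a union bound, the supremum in Lemma 3(b) is at most $CN_j^{1/2}\ell(n)$ in every large cell.

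Let $s_j$ be the $K_j$th smallest value of $L_i-a_i(\phi)$ in the cell. A shift of $\pm\sigma_j$ changes $\sum_iF(a_i+s)$ by at least $cN_j^{1/2}\log n$. This exceeds both $|K_j-\mu_j|$ and the fluctuation just bounded by a diverging factor, so $-\sigma_j<s_j\le\sigma_j$. The set produced by step 2 of the scheme satisfies
$$
I(i\in\mathcal S)-p_i=\zeta_i(\phi,s_j)+\{F(a_i+s_j)-p_i\}-\chi_i ,
$$
where $\chi_i\in\{0,1\}$ vanishes unless $L_i-a_i=s_j$. In any collection of cells, the number of such ties is the jump of $\sum_i\zeta_i$ as the $s_j$ are approached from the left. It is therefore at most twice the corresponding supremum with unit weights.

*The correction is not used.* Fix a cell and drop its index. Put
$$
w(s)=\frac{e^{Ks}}{\prod_i(1+e^{a_i+s})},\qquad \lambda_i=\frac{\int\{1-F(a_i+s)\}w(s)\,ds}{\int w(s)\,ds}.
$$
Condition on the identity and value of the $K$th order statistic, and use $F'=F(1-F)$. This shows that $Q_K(\mathcal S)$ is proportional to $\exp(\sum_{i\in\mathcal S}a_i)\sum_{i\in\mathcal S}\lambda_i$. Therefore
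$$
\frac{P_K(\mathcal S)}{Q_K(\mathcal S)}=\frac{\sum_i\lambda_i\pi_i(K)}{\sum_{i\in\mathcal S}\lambda_i},\tag{13}
$$
where $\pi_i(K)$ is the inclusion probability of subject $i$ under $P_K$.

The identity $\int w'=0$ gives $\sum_i\lambda_i=N-K$. Since the $a_i$ are bounded, so are the ratios $\lambda_i/\lambda_{i'}$. Thus $c\le\lambda_i\le1$, and the denominator in (13) is at least $cN$. The vector $\lambda$ is a mixture of members of $\mathcal U$. By the preceding step, the denominator equals $\sum_i\lambda_ip_i+O(N^{1/2}\log n)$.

A sum of independent Bernoulli variables has a log-concave distribution, so each $\pi_i(K)$ is nondecreasing in $K$. Hence $\sum_i|\pi_i(K)-\pi_i(K')|=|K-K'|$. Averaging over an independent copy $K'$ of the total gives
$$
\sum_i|\pi_i(K)-p_i|\le|K-\mu|+N^{1/2}.
$$
So the numerator in (13) also equals $\sum_i\lambda_ip_i+O(N^{1/2}\log n)$. The ratio is thus at least $1-Cn^{-2/5}\log n$ for all $\phi$. Each cell has a single variable $U$, and the probability that any of them exceeds this level is $O(n^{-3/10}\log n)$.

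*The expansion.* We have $F(a_i+s_j)-p_i=v_is_j+O(s_j^2)$ and $\sum_{i\in j}(h_i-\bar h_j)v_i=0$. Consequently,
$$
\sum_{i\in j}h_i(V_i-p_i)=\bar h_j\varsigma_jG_j+\sum_{i\in j}(h_i-\bar h_j)\{\zeta_i(\phi,s_j)-\chi_i\}+O(n^{1/5}).\tag{14}
$$
After summation over the cells and division by $n^{1/2}$, the last term is $O(n^{-1/5})$.

Let $\omega$ be the largest oscillation of $h$ in a box with $\Delta$ fixed, so that $\omega\le C\omega_h(n^{-1/(10d+10)})$. Then $|h_i-\bar h_j|\le\omega$ and
$$
|\bar h_j(\phi)-\bar h_j(\phi')|\le C\omega N_j^{-1}\sum_{i\in j}|a_i(\phi)-a_i(\phi')|.\tag{15}
$$
If $\omega=0$, the middle term in (14) vanishes. Otherwise (5) and (15) show that the weights $(h_i-\bar h_j)/\omega$ form a class with $b^*\le Cn^{1/2}$. Apply Lemma 3(b) to all large cells together, with $B\le n^{1/10}$ and $\sigma=n^{-2/5}\log n$. Use it once for this class and once, with unit weights, for the ties. The sum of the middle terms in (14) is $O_P\{\omega n^{1/2}\ell(n)\}$, uniformly in $\phi$.

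This proves the approximation in (a), with
$$
\mathbb G_n(\phi,f)=n^{-1/2}\sum_j\bar h_j(\phi)\varsigma_j(\phi)G_j .
$$
By (15) and the Lipschitz dependence of $v_i^{1/2}$ on $a_i$, its increments have conditional standard deviation at most $C\rho_n(\phi,\phi')$. By (5), its expected oscillation on a $\rho_n$-ball of radius $\delta$ about $\phi_0$ is at most $C\delta^{1/2}$. Finally, $\rho_n\to\rho$ uniformly in probability by (F5). Hence $\mathbb G_n$ is equicontinuous. □

## A.6 Proof of Theorem 3: Arbitrary schemes

Use the parameters $\phi_\gamma$ from Sect. A.4, with $r=k=\lceil n^{1/10}\rceil$. They lie within $Cn^{-1/10}$ of $\phi_0$. All sums below are over subjects with $R_i=\Delta_i=1$. Write $\dot V_i=V_i-p_i$.

For a pair $\gamma,\tilde\gamma$, let $u_i$ be the sign of $p_i(\phi_\gamma)-p_i(\phi_{\tilde\gamma})$. Then
$$
\sum_i|V_i(\phi_\gamma)-V_i(\phi_{\tilde\gamma})|\ge\sum_i|p_i(\phi_\gamma)-p_i(\phi_{\tilde\gamma})|-\Big|\sum_iu_i\dot V_i(\phi_\gamma)\Big|-\Big|\sum_iu_i\dot V_i(\phi_{\tilde\gamma})\Big| .
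$$
Each of the last two sums involves imputations at one parameter value, so it has independent terms under every scheme. By Hoeffding's inequality and a union bound, all such sums are at most $C(nH)^{1/2}$ in absolute value, with probability tending to one.

By (12), Lemma 4 now applies to the vectors $\{V_i(\phi_\gamma)\}_i$, padded with zeros to length $N=n$. Here $\Lambda=C(nH)^{1/2}$ and $(\Lambda H)^{1/2}=O(n^{2/5})$. Use (5) for the centering, and bounded differences in the signs. For signs independent of the data and the seed, we obtain
$$
pr\Big[\max_\gamma\Big|n^{-1/2}\sum_i\varepsilon_i\{\dot V_i(\phi_\gamma)-\dot V_i(\phi_0)\}\Big|\ge c(\log n)^{3/4}\Big]\to1.\tag{16}
$$

It remains to produce these signs from one function. Let $n_j=2^{2^j}$, and divide $[0,\tau]$ into $n_j^3$ equal intervals. On each interval, let $\kappa_j$ be an independent random sign times a trapezoid. The trapezoid vanishes at the endpoints and equals one except on two ramps of length $\tau n_j^{-5}$. Take the $\kappa_j$ independent of each other, the data and the seeds. Put
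$$
\kappa=\sum_{j\ge1}(\log n_j)^{-3/4}\kappa_j,\qquad f=\Delta\,\kappa(T)\,V .
$$
For every realization of the signs and all small $u$,
$$
\omega_h(u)\le C\sum_j2^{-3j/4}\min(1,n_j^5u)\le C\{\log(1/u)\}^{-3/4},
$$
as is seen by splitting the sum where $n_j^5$ passes $u^{-1/2}$.

Take $n=n_j$. Event times have a bounded density. With probability $1-O(1/n)$, they therefore fall in distinct intervals and avoid the ramps. The values $\kappa_j(T_i)$ are then independent signs. By (16), the $j$th term of $\kappa$ contributes to $\nu_n(\phi_\gamma,f)-\nu_n(\phi_0,f)$ a process whose maximal absolute value is at least $c$, with probability tending to one.

Replacing $\kappa_j$ by $-\kappa_j$ preserves the joint distribution. By the triangle inequality, at least one of these two choices keeps the maximum at least $c$ when the other terms are added. Hence
$$
\liminf_j\,pr\Big\{\max_\gamma|\nu_{n_j}(\phi_\gamma,f)-\nu_{n_j}(\phi_0,f)|\ge c\Big\}\ge1/2 ,
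$$
where the probability includes the randomness of $\kappa$. By the reverse Fatou lemma, there is a fixed realization of $\kappa$ for which the upper limit of the corresponding probabilities is at least $1/2$. This proves (b). □

## A.7 Proof of Corollary 1

Consider one run of any of the four schemes. For $k=0,1,2$, let
$$
\bar s_k(t,\phi)=n^{-1}\sum_iI(T_i\ge t)X_i(\phi)^{\otimes k}e^{\beta_0^\top X_i(\phi)} .
$$
We claim that
$$
\sup_t|\bar s_k(t,\tilde\phi)-s_k(t)|=O_P(n^{-1/3}).\tag{17}
$$
There are at most $n+1$ distinct risk sets. Lemma 2 and bounded differences thus bound the deviation from the conditional mean by $O_P(n^{-1/2}\log n)$, uniformly in $t$ and $\phi$. This covers inversion, rejection sampling and all candidates of the selection scheme.

By Sect. A.5, with probability tending to one the cell scheme differs from inversion for at most $C\sum_jN_j^{1/2}\log n\le Cn^{11/20}\log n$ subjects, uniformly in $\phi$. Finally, the conditional means are Lipschitz in $\phi$, and at $\phi_0$ they are uniformly within $O_P(n^{-1/2})$ of $s_k$. This proves (17). The same argument gives $n^{-1}\sum_iS\{W_i,X_i(\tilde\phi)\}=O_P(n^{-1/3})$.

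Put $u(t)=e(t)-\bar s_1(t,\tilde\phi)/\bar s_0(t,\tilde\phi)$. The partial likelihood score at $\beta_0$ minus $\sum_iS\{W_i,X_i(\tilde\phi)\}$ equals
$$
\sum_i\Big\{\Delta_iu(T_i)-e^{\beta_0^\top X_i(\phi_0)}\int_0^{T_i}u\,dA_0\Big\}+n\int_0^\tau u(t)\{\bar s_0(t,\phi_0)-\bar s_0(t,\tilde\phi)\}\,dA_0(t).
$$
The second term is $O_P(n^{1/3})$ by (17). In the first, the completed observations are independent with the true full-data distribution, so the summands have mean zero for every fixed $u$. Functions with uniformly bounded supremum and variation form a Donsker class. With probability tending to one, our $u$ belongs to such a class, and it tends uniformly to zero. The first term is therefore $o_P(n^{1/2})$.

By (17), the observed information at $\beta$, divided by $n$, is $I^F+O_P(n^{-1/3})+O(|\beta-\beta_0|)$. Concavity of the log partial likelihood and a Taylor expansion give, after averaging over the runs,
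$$
n^{1/2}\{\hat\beta(\tilde\phi)-\beta_0\}=(I^F)^{-1}\frac1{mn^{1/2}}\sum_{i,j}S\{W_i,X_{ij}(\tilde\phi)\}+o_P(1).
$$
The conditional means of $S$ form a Donsker class and $\mu(\phi_0)=0$. Hence
$$
\mathcal R_n(\tilde\phi)=(I^F)^{-1}\{\bar\nu_n(\tilde\phi)-\bar\nu_n(\phi_0)\}+o_P(1).
$$
The positive statements follow from Theorems 1 and 3. For the negative statements, let $\tilde\phi$ be the $\phi_\gamma$ attaining $Y_n$ in Sect. A.4, with $\delta=C_0n^{-1/2}$ and $\delta=n^{-1/3}$, respectively. □
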